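# An Order-Free Approach to Near-Optimal Data-Driven Output-Based LQR of Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven output-feedback designs for the linear quadratic regulator (LQR) problem often combine a model-free observer with the Riccati equation of an ancillary system. The available designs of this type use the plant order $n$, an observer of dimension proportional to $n$, and exact data satisfying a rank condition. We show that these requirements can be dropped once a tolerance $\epsilon$ is allowed. The plant is any exponentially stabilizable and detectable system on a Hilbert space with bounded input and output operators. The weights are positive definite, and a lower bound on the attainable decay rate is known. We first extend the Riccati identity of Lin, Lin and Huang to observers of arbitrary order, with an error bound independent of both orders. We then learn a stabilizing $\epsilon$-optimal controller by one regularized regression on consecutive steps that are sufficiently large relative to the unknown initial state and the bounded noise. Given a bound on the constants of the plant, the observer needs $O(\ln(1/\epsilon))$ states for a bounded generator and $O(\ln^2(1/\epsilon))$ states for a sectorial one, regardless of $n$. Both orders are optimal, even for single-input single-output plants with a known model.

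**Index Terms.** Adaptive dynamic programming, data-driven control, LQR, output feedback, infinite-dimensional systems.

## I. Introduction

Adaptive dynamic programming computes optimal controllers from measured trajectories. For the continuous-time LQR problem with a measured state, policy iteration (PI) was developed in [1], [2] and value iteration (VI) in [3]. When only the output is measured, [4] replaced the state by that of a model-free observer, a bank of filters of the kind used in [5]. For a plant with $n$ states, $m$ inputs and $p$ outputs, this observer has $n_\zeta=n(m+p)$ states. Lin, Lin and Huang [6] proved that, for a stabilizable and observable plant, the optimal gain is given by the Riccati equation of an ancillary system with a known input matrix. Each of their PI or VI steps has $n_\zeta(n_\zeta+1)/2$ unknowns.

This approach has been refined in several ways. The observer transient was compensated in [7], rank deficiency for multiple outputs was addressed in [8], and a canonical non-minimal realization was used in [9]. It was shown in [10] that only $n(m+1)$ filtered signals are independent, and [11] constructed an observer of that dimension directly. Most recently, [12] regressed the output on the observer state and recovered exact optimality by a reset, leaving noisy data as an open problem.

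In all these designs the observer is sized by the plant order. They therefore become expensive for plants of high order, and they do not cover delay or partial differential equations. Among other approaches, [13] recovered the optimal control of an infinite-dimensional system from an informative record through a fundamental lemma. In discrete time, [14] learned near-optimal output feedback for stable plants, and [15] learned stabilizing feedback with a dimension-free sample complexity. To our knowledge, the observer dimension needed to learn a near-optimal LQR controller has not been determined.

This paper determines that dimension. We assume exponential stabilizability and detectability with a known decay rate, bounded input and output operators, and positive definite weights. The results are as follows.

1. Theorem 2 extends the main theorem of [6] to observers of any order and to an inexact ancillary system, provided the two resulting errors are small. The theorem of [6] is the case of zero error.
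2. Theorem 4 learns an $\epsilon$-optimal controller from one noisy trajectory driven by sufficiently large steps. No plant order, rank condition or initial stabilizing gain is needed. Given a bound on the constants of the plant, the observer has $O(\ln(1/\epsilon))$ states for bounded generators and $O(\ln^2(1/\epsilon))$ states for sectorial generators.
3. Theorem 5 shows that no stable linear observer achieves a smaller order of growth in either class.

Several ingredients are borrowed. Orthonormal filters are standard in identification [16], including identification from steps [17]. Regularized regression toward a Kalman predictor appears in [18], and open-loop identification of unstable plants under bounded noise in [19]. Geometrically growing probes are used in [20], and exponential weighting in [21]. The quadratic effect of model errors on the cost is known from [22]. Geometrically spaced poles go back to [23].

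Section II recalls the result of [6] and introduces observers of arbitrary order. Section III contains the new results, Section IV gives two examples, and Section V concludes. Two longer proofs are in the appendices.

**Notation.** The superscript $\top$ denotes the transpose or the Hilbert-space adjoint. $\mathbf e_i$ is the $i$th unit vector and $\mathrm j=\sqrt{-1}$. Norms of operators are induced norms, and norms of signals are $L^2$ norms. We write $|x|_P=\langle x,Px\rangle$ and $\mathcal H=L^2(\mathbb R_+,\mathbb R^{m+p})$. A trajectory is *from rest* if its initial state is zero.

## II. Preliminaries

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
where $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $x$ belongs to a real Hilbert space $X$, for example $\mathbb R^n$. The operator $A$ generates a strongly continuous semigroup $e^{At}$, the operators $B$ and $C$ are bounded, and solutions are mild solutions.

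The cost is $\int_0^\infty(y^\top Q_yy+u^\top Ru)\,dt$ with $Q_y>0$ and $R>0$. After rescaling $u$ and $y$, we take $Q_y=I$ and $R=I$. The cost is then $\|w\|^2$, where $w=\operatorname{col}(u,y)$.

Fix $a\ge2$ and $\sigma>0$. The first assumption below is used throughout. The other two serve only to obtain rates.

**Assumption 1.** There are operators $K_0,L_0$ such that $B,C,K_0,L_0$ have norms at most $a$ and
$$\|e^{(A+BK_0)t}\|\le ae^{-2\sigma t},\qquad \|e^{(A-L_0C)t}\|\le ae^{-2\sigma t},\qquad t\ge0.$$

**Assumption 2 (bounded generator).** $\|A\|\le a$.

**Assumption 3 (sectorial generator).** If $|s|\ge a$ and $\operatorname{Re}s\ge-|s|/a$, then $sI-A$ is invertible and $\|(sI-A)^{-1}\|\le a/|s|$.

Every exponentially stabilizable and detectable plant satisfies Assumption 1 for some $a$ and $\sigma$. By Gronwall's inequality, Assumption 1 implies $\|e^{At}\|\le ae^{a^3t}$.

The letter $c$ denotes a constant, at least one, that may change from line to line. Unless stated otherwise, **it depends only on $a,\sigma,m,p$**.

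### A. The LQR Problem

The following facts are standard [24, Sec. 6.2].

**Lemma 1.** If (1) is exponentially stabilizable and detectable, then
$$A^\top P^*+P^*A+C^\top C-P^*BB^\top P^*=0 \tag{2}$$
has a unique bounded solution $P^*\ge0$, which maps the domain of $A$ into that of $A^\top$. The feedback $u=K^*x$, where $K^*=-B^\top P^*$, is exponentially stabilizing and generates the unique optimal input. The optimal cost is $|x(0)|_{P^*}$. For every locally square integrable input,
$$\int_0^t\|w\|^2d\tau+|x(t)|_{P^*}=|x(0)|_{P^*}+\int_0^t\|u-K^*x\|^2d\tau. \tag{3}$$

Under Assumption 1, comparison with $u=K_0x$ gives $\|P^*\|+\|K^*\|\le c$. We also need Datko's argument [25] in quantitative form.

**Lemma 2.** Suppose every trajectory of a semigroup satisfies $\sup_t\|z(t)\|\le k\|z(0)\|$ and $\|z\|_{L^2}\le k\|z(0)\|$. Then $\|z(t)\|\le k'e^{-t/k'}\|z(0)\|$, where $k'$ depends only on $k$.

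*Proof.* We have $t\|z(t)\|^2\le k^2\int_0^t\|z\|^2d\tau\le k^4\|z(0)\|^2$. The norm is therefore halved over every interval of length $4k^4$. ∎

We consider controllers of the form
$$\dot\zeta=F\zeta+B_\zeta u+L_\zeta y,\qquad u=K_\zeta\zeta, \tag{4}$$
with $\zeta\in\mathbb R^{n_\zeta}$ and $F$ Hurwitz. The first equation is the observer, which can run before the loop is closed.

**Definition 1.** The controller (4) is *$\epsilon$-optimal* if it exponentially stabilizes (1) and has the following property. Whenever the plant and the observer are driven from rest by a square integrable input until some time $t_0$, and the loop is closed at $t_0$,
$$\int_{t_0}^\infty\|w\|^2dt-|x(t_0)|_{P^*}\le\epsilon^2\int_0^{t_0}\|w\|^2dt. \tag{5}$$

The left side of (5) is the *excess cost* over optimal state feedback. Our bounds will also cover nonzero initial states.

### B. The Ancillary System of Full Order

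Let $(\mathcal A,b)$ be a controllable single-input pair whose characteristic polynomial $\Lambda$ is Hurwitz of degree $N$. The model-free observer is given by
$$F=I_{m+p}\otimes\mathcal A,\qquad [B_\zeta\;\;L_\zeta]=I_{m+p}\otimes b. \tag{6}$$
For $\Theta\in\mathbb R^{p\times n_\zeta}$, put $A_\zeta=F+L_\zeta\Theta$. The ancillary system and its Riccati equation are
$$\dot\zeta=A_\zeta\zeta+B_\zeta u,\qquad y=\Theta\zeta, \tag{7}$$
$$A_\zeta^\top P_\zeta+P_\zeta A_\zeta+\Theta^\top\Theta-P_\zeta B_\zeta B_\zeta^\top P_\zeta=0, \tag{8}$$
and we set $K_\zeta=-B_\zeta^\top P_\zeta$.

If $X=\mathbb R^n$ and $\Lambda(s)=\det(sI-A+LC)$, there is a matrix $M$ with $Me^{Ft}[B_\zeta\;L_\zeta]=e^{(A-LC)t}[B\;L]$. The main result of [6] is the following.

**Theorem 1** ([6, Thm. 2]). Let $X=\mathbb R^n$, let $(A,B)$ be stabilizable and $(A,C)$ observable, and let $\Lambda(s)=\det(sI-A+LC)$ be Hurwitz. For $\Theta=CM$, the unique positive semidefinite solution of (8) is $P_\zeta=M^\top P^*M$.

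It follows that $K_\zeta=K^*M$, so the controller is $0$-optimal.

### C. Model-Free Observers of Arbitrary Order

From now on $N$ is arbitrary, and the zeros of $\Lambda$ lie in $\operatorname{Re}s<-\sigma$. We choose coordinates in which the controllability Gramian of $(\mathcal A+\sigma I,b)$ is the identity. The entries of
$$\phi(\tau)=e^{(\mathcal A+\sigma I)\tau}b$$
are then orthonormal in $L^2(\mathbb R_+)$.

For $\Lambda(s)=\prod_k(s+\sigma+\lambda_k)$ with $\lambda_k>0$, such coordinates are explicit. Take $b_k=\sqrt{2\lambda_k}$, and let $\mathcal A$ be lower triangular with $\mathcal A_{kk}=-\sigma-\lambda_k$ and $\mathcal A_{ik}=-b_ib_k$ for $i>k$.

Given a signal $w$ and $h_0\in\mathcal H$, define the *history* $h_t\in\mathcal H$ by
$$h_t(\tau)=\begin{cases}e^{-\sigma\tau}w(t-\tau),&\tau\le t,\\ e^{-\sigma t}h_0(\tau-t),&\tau>t.\end{cases}$$
For trajectories from rest we take $h_0=0$. Differentiating $\|h_t\|^2$ gives
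$$\|h_t\|^2+2\sigma\int_0^t\|h_\tau\|^2d\tau=\|h_0\|^2+\int_0^t\|w\|^2d\tau. \tag{9}$$

Let $L$ be a gain such that $\bar A=A+\sigma I-LC$ satisfies, for some $\kappa\ge1$,
$$\|L\|\le\kappa,\qquad\|e^{\bar At}\|\le\kappa e^{-t/\kappa}. \tag{10}$$
Define
$$\Pi h=\int_0^\infty(I_{m+p}\otimes\phi(\tau))h(\tau)\,d\tau,\qquad \mathcal Mh=\int_0^\infty e^{\bar A\tau}[B\;\;L]h(\tau)\,d\tau.$$
Then $\Pi\Pi^\top=I$, so $\Pi^\top\Pi$ is an orthogonal projection.

By variation of constants, for every signal $w$, the function $\Pi h_t$ solves the observer equation (4), (6). Likewise, $\hat x=\mathcal Mh_t$ solves
$$\dot{\hat x}=(A-LC)\hat x+Bu+Ly. \tag{11}$$
Hence, along (1) and with $\Pi h_0=\zeta(0)$,
$$\zeta(t)=\Pi h_t,\qquad e_x(t):=x(t)-\mathcal Mh_t=e^{(A-LC)t}e_x(0). \tag{12}$$

We define the parameterization matrix and its defect by
$$M=\mathcal M\Pi^\top,\qquad\eta=\|\mathcal M-M\Pi\|. \tag{13}$$
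Thus $\|x-M\zeta\|\le\eta\|h_t\|+\|e_x\|$. The quantities $L$, $\mathcal M$ and $M$ are used only in the analysis.

## III. An Order-Free Approach to the Output-Based LQR Problem

### A. An Ancillary System of Arbitrary Order

The proof of Theorem 1 rests on the identities $MA_\zeta=AM$ and $MB_\zeta=B$. These generally fail for an observer of low order. We instead write both LQR problems as least-norm problems on the common space $\mathcal H$.

**Theorem 2.** Let Assumption 1 and (10) hold. There is a constant $c$, depending only on $a,\sigma,m,p,\kappa$, such that the following statements hold for every $\Lambda$ and $\Theta$ with
$$\rho:=\eta+\|\Theta-CM\|\le1/c.$$

1) The pair $(A_\zeta,B_\zeta)$ is stabilizable and $(A_\zeta,\Theta)$ is detectable. The unique positive semidefinite solution of (8) satisfies
$$\|P_\zeta-M^\top P^*M\|+\|K_\zeta-K^*M\|\le c\rho.$$

2) The closed loop (1), (4) satisfies $\|(x,\zeta)(t)\|\le ce^{-t/c}\|(x,\zeta)(0)\|$.

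3) Let $\zeta(0)=0$, let $x(0)$ and the input on $[0,t_0]$ be arbitrary, and close the loop at $t_0$. Then the excess cost is at most
$$c\rho^2\int_0^{t_0}\|w\|^2dt+ce^{-2\sigma t_0}\|x(0)\|^2.$$

*Proof.* In this proof $c$ may depend on $\kappa$.

*Step 1: a family of least-norm problems.* Let $\theta:\mathcal H\to\mathbb R^p$ be bounded, and write $\theta h=\int_0^\infty[\theta_u(\tau)\;\theta_y(\tau)]h(\tau)\,d\tau$. For arbitrary $w,h_0\in\mathcal H$, the equation
$$y(t)-\theta h_t=(W_\theta w)(t)-(\Gamma_\theta h_0)(t)$$
defines operators $W_\theta,\Gamma_\theta:\mathcal H\to L^2(\mathbb R_+,\mathbb R^p)$. They are affine in $\theta$. By (9), they are bounded and Lipschitz in $\theta$ with constant $(2\sigma)^{-1/2}$.

Put $\theta^*=C\mathcal M$, so that $\|\theta^*\|\le c$. Given $f\in L^2(\mathbb R_+,\mathbb R^p)$, let
$$\dot{\hat x}=(A+BK_0)\hat x+Lf,\quad\hat x(0)=0,\quad u=K_0\hat x,\quad y=C\hat x+f.$$
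Then (11) holds, so $W_{\theta^*}w=f$. Moreover, $\|w\|\le c\|f\|$. Hence $W_{\theta^*}$ has a right inverse of norm at most $c$, and $\|W_{\theta^*}^\top f\|\ge\|f\|/c$. It follows that $W_\theta W_\theta^\top\ge I/c$ on a ball of radius $1/c$ around $\theta^*$.

For $\theta$ in this ball, the solution of $W_\theta w=\Gamma_\theta h_0$ with least norm is
$$w=W_\theta^\top\psi,\qquad\psi=(W_\theta W_\theta^\top)^{-1}\Gamma_\theta h_0.$$
Its input component is the continuous function $u(t)=-E_\theta\psi(t+\cdot)$, where
$$E_\theta\psi=\int_0^\infty e^{-\sigma\tau}\theta_u(\tau)^\top\psi(\tau)\,d\tau,\qquad\|E_\theta\|\le\sqrt p\,\|\theta\|.$$
Thus $\|w\|^2=|h_0|_{\mathcal P_\theta}$ and $u(0)=\mathcal K_\theta h_0$, with
$$\mathcal P_\theta=\Gamma_\theta^\top(W_\theta W_\theta^\top)^{-1}\Gamma_\theta,\qquad\mathcal K_\theta=-E_\theta(W_\theta W_\theta^\top)^{-1}\Gamma_\theta.$$
Every factor is bounded by $c$ and is $c$-Lipschitz on the ball. Therefore
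$$\|\mathcal P_\theta-\mathcal P_{\theta^*}\|+\|\mathcal K_\theta-\mathcal K_{\theta^*}\|\le c\|\theta-\theta^*\|. \tag{14}$$

*Step 2: two members of the family.* By (11) and (12), the constraint $y(t)=\theta^*h_t$ holds exactly when $w$ is an input-output pair of (1) with $x(0)=\mathcal Mh_0$. Lemma 1 then gives
$$\mathcal P_{\theta^*}=\mathcal M^\top P^*\mathcal M,\qquad\mathcal K_{\theta^*}=K^*\mathcal M.$$

Now take $\theta=\Theta\Pi$. Since $\|\theta-\theta^*\|\le a\rho$, this operator lies in the ball when $\rho$ is small enough. Its constraint says that $w$ is an input-output pair of (7) with state $\Pi h_t$.

The map $\Pi$ is onto. By Step 1 and (9), every initial state of (7) thus admits a square integrable state trajectory. This excludes uncontrollable modes in the closed right half-plane, so $(A_\zeta,B_\zeta)$ is stabilizable. Detectability follows from $A_\zeta-L_\zeta\Theta=F$, as in [6].

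Applying Lemma 1 to (7) gives $\mathcal P_\theta=\Pi^\top P_\zeta\Pi$ and $\mathcal K_\theta=K_\zeta\Pi$. Hence (14) becomes
$$\|\Pi^\top P_\zeta\Pi-\mathcal M^\top P^*\mathcal M\|+\|K_\zeta\Pi-K^*\mathcal M\|\le c\rho. \tag{15}$$
Part 1) follows from $\Pi\Pi^\top=I$.

*Step 3: the closed loop.* Take the closing time as the time origin, and let $h_0$ satisfy $\Pi h_0=\zeta(0)$. By (12),
$$u-K^*x=(K_\zeta\Pi-K^*\mathcal M)h_t-K^*e_x.$$
Equations (9), (10) and (15) give
$$\int_0^t\|u-K^*x\|^2d\tau\le c\rho^2\Big(\|h_0\|^2+\int_0^t\|w\|^2d\tau\Big)+c\|e_x(0)\|^2. \tag{16}$$
Insert this in (3), and use $\|x(0)\|\le c\|h_0\|+\|e_x(0)\|$. When $c\rho^2\le1/2$, we obtain
$$\int_0^\infty\|w\|^2dt\le c\big(\|h_0\|^2+\|e_x(0)\|^2\big). \tag{17}$$

First choose $h_0=\Pi^\top\zeta(0)$. By (9), (12) and (17), both the supremum and the $L^2$ norm of $(x,\zeta)$ are at most $c\|(x,\zeta)(0)\|$. Lemma 2 gives Part 2).

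In particular $x(t)\to0$, so by (3) the excess cost equals $\|u-K^*x\|^2$. For Part 3), let $h_0$ be the actual history at the closing time. Its squared norm is at most the energy of $w$ before closing. By (12), the error $e_x$ at that time is at most $\kappa e^{-\sigma t_0}$ times the norm of the original initial state. Now apply (16) and (17). ∎

**Remark 1.** In the setting of Theorem 1, Assumption 1 and (10) hold for small $\sigma$ and large $a,\kappa$. By the Cayley–Hamilton theorem, the entries of $e^{\bar A\tau}$ are combinations of those of $\phi(\tau)$. Hence $\eta=0$, and (13) is the matrix $M$ of Section II-B. Theorem 1 is therefore the case $\rho=0$ of Theorem 2.

### B. Learning the Ancillary System Without a Rank Condition

Without a rank condition, many matrices $\Theta$ fit the data. Even an exact fit can make (7) unstabilizable [12]. We show that regularization in the coordinates of Section II-C approximately selects $CM$ for a Kalman gain.

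**Lemma 3.** Under Assumption 1, let $S\ge0$ solve
$$(A+\sigma I)S+S(A+\sigma I)^\top+BB^\top-SC^\top CS=0. \tag{18}$$
Then $\|S\|\le c$, and $L=SC^\top$ satisfies (10) with $\kappa\le c$.

*Proof.* Lemma 1 applies to $\dot z=(A+\sigma I)^\top z+C^\top v$ with output $B^\top z$. Comparison with $v=-L_0^\top z$ gives $\|S\|\le c$.

The optimal trajectory is $z(t)=e^{\bar A^\top t}z(0)$, and along it $\|v\|+\|B^\top z\|\le c\|z(0)\|$. Write its dynamics as
$$\dot z=(A+\sigma I+BK_0)^\top z-K_0^\top B^\top z+C^\top v.$$
Assumption 1 bounds the supremum and the $L^2$ norm of $z$ by $c\|z(0)\|$. Lemma 2 completes the proof. ∎

From now on, $L$ is this gain. Put $k(\tau)=Ce^{\bar A\tau}[B\;L]$ and
$$\varpi(\xi)=\sup_{0\le r\le\xi}\|k(\cdot+r)-k\|.$$

Let $\bar y^i$ be the output of (1) from rest under $u\equiv\mathbf e_i$. Suppose that we have records $y^1,\dots,y^m$ on $[0,T]$ with
$$\|y^i-\bar y^i\|_{L^2[0,T]}\le\delta. \tag{19}$$
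Let $h^i_t$ be the history of $\operatorname{col}(\mathbf e_i,y^i)$ with $h_0^i=0$. Then $\zeta^i(t)=\Pi h^i_t$ is the response of the observer to this signal.

With $\mu=e^{-2\sigma T}$, define $\Theta$ by
$$\Theta\Big(\mu^2I+\sum_{i=1}^m\int_0^T\zeta^i\zeta^{i\top}dt\Big)=\sum_{i=1}^m\int_0^Ty^i\zeta^{i\top}dt. \tag{20}$$
This equation always has a unique solution. We also use the quantity
$$\chi^2=\sum_i\int_0^T\|(I-\Pi^\top\Pi)h^i_t\|^2dt=\sum_i\int_0^T\big(\|h^i_t\|^2-\|\zeta^i(t)\|^2\big)dt,$$
which can be computed from the records.

**Theorem 3.** Let Assumption 1 hold, let $T\ge1$ and $\delta\le\mu^2$, and put $\xi=e^{-\sigma T/2}$. Then, for every $\Lambda$,
$$\|\Theta-CM\|\le c\Big(e^{-T/\kappa}+\xi+\varpi(\xi)+\frac{\eta\chi}{\mu}\Big). \tag{21}$$

*Proof.* Fix an output index $l$ and let $k_l=\mathcal M^\top C^\top\mathbf e_l$. The $l$th row of $CM$ is the transpose of $\Pi k_l$.

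*Step 1: $k_l$ is close to the history of a trajectory from rest.* With $z(\tau)=e^{\bar A^\top\tau}C^\top\mathbf e_l$, we have $k_l=\operatorname{col}(B^\top z,CSz)$. Put
$$\tilde x(t)=Sz(T-t),\qquad\tilde u(t)=B^\top z(T-t).$$
Equation (18) gives $-S\bar A^\top=(A+\sigma I)S+BB^\top$. Hence
$$\dot{\tilde x}=(A+\sigma I)\tilde x+B\tilde u.$$
This holds classically when $z(0)$ is in the domain of $A^\top$, and by density it holds in the mild sense for every $z(0)$.

Let $x_1(t)=e^{(A+\sigma I+BK_0)t}\tilde x(0)$. Since $\|\tilde x(0)\|\le ce^{-T/\kappa}$, we have $\|x_1\|_{L^2}\le ce^{-T/\kappa}$. The pair
$$x^\circ=e^{\sigma(T-t)}(\tilde x-x_1),\qquad u^\circ=e^{\sigma(T-t)}(\tilde u-K_0x_1)$$
is a trajectory of (1) from rest on $[0,T]$. Its history $h^\circ$ at time $T$ equals
$$k_l(\tau)-\operatorname{col}\big(K_0x_1(T-\tau),\,Cx_1(T-\tau)\big)$$
for $\tau\le T$, and it vanishes for $\tau>T$. Therefore
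$$\|h^\circ-k_l\|\le ce^{-T/\kappa},\qquad\|u^\circ\|\le ce^{\sigma T}.$$

*Step 2: this trajectory is close to a superposition of steps.* Extend it by zero to negative times, and average its delays over $[0,\xi]$. The result is again a trajectory from rest. Its input $u^\xi$ satisfies
$$u^\xi(0)=0,\qquad\dot u^\xi(t)=\big(u^\circ(t)-u^\circ(t-\xi)\big)/\xi.$$
Its history at time $T$ is $h^\xi=\xi^{-1}\int_0^\xi e^{\sigma r}h^\circ(\cdot+r)\,dr$. Consequently,
$$\|h^\xi-k_l\|\le c\big(e^{-T/\kappa}+\xi+\varpi(\xi)\big).$$

Let $\bar h^i_t$ be the history of $\operatorname{col}(\mathbf e_i,\bar y^i)$, and put $\alpha(t)=\dot u^\xi(T-t)$. By superposition,
$$h^\xi=\sum_i\int_0^T\bar h^i_t\,\alpha_i(t)\,dt,\qquad\|\alpha\|\le ce^{\sigma T}/\xi=c\xi/\mu.$$

*Step 3: the regression.* Define $Z:L^2([0,T],\mathbb R^m)\to\mathbb R^{n_\zeta}$ by $Zf=\sum_i\int_0^T\zeta^if_i\,dt$. By (9) and (19),
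$$\int_0^T\|h^i_t-\bar h^i_t\|^2dt\le\frac{\delta^2}{2\sigma}.$$
Thus $\Pi k_l=Z\alpha+\varrho$, where $\|\varrho\|\le\|h^\xi-k_l\|+c\delta\|\alpha\|$.

Let $Y=\operatorname{col}(y^1_l,\dots,y^m_l)$ and $\nu=Y-Z^\top\Pi k_l$. Since $\bar y^i_l(t)=\langle k_l,\bar h^i_t\rangle$ by (12),
$$\nu_i=(y^i_l-\bar y^i_l)+\langle k_l,\bar h^i_t-h^i_t\rangle+\big\langle(I-\Pi^\top\Pi)k_l,(I-\Pi^\top\Pi)h^i_t\big\rangle.$$
Also $\|(I-\Pi^\top\Pi)k_l\|\le a\eta$. Hence $\|\nu\|\le c(\delta+\eta\chi)$.

By (20), $\Theta^\top\mathbf e_l=(ZZ^\top+\mu^2I)^{-1}ZY$. Therefore
$$\Theta^\top\mathbf e_l-\Pi k_l=(ZZ^\top+\mu^2I)^{-1}\big(Z\nu-\mu^2Z\alpha-\mu^2\varrho\big).$$
Since $\|(ZZ^\top+\mu^2I)^{-1}Z\|\le1/(2\mu)$, the norm of this vector is at most
$$\frac{\|\nu\|}{2\mu}+\frac{\mu\|\alpha\|}{2}+\|\varrho\|.$$
Using $\delta\le\mu^2$ and $\mu\le\xi$, and summing over $l$, gives (21). ∎

The remaining quantities in (21) are bounded by the next lemma, which is proved in Appendix A. We use the polynomials
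$$\Lambda^{\rm b}_J(s)=(s+\sigma+1)^J,\qquad\Lambda^{\rm s}_J(s)=\prod_{i=0}^{J-1}(s+\sigma+2^i)^J,$$
whose degrees are $J$ and $J^2$.

**Lemma 4.** Let Assumption 1 hold.

1) We have $\varpi(\xi)\to0$ as $\xi\to0$. For $\Lambda=\Lambda^{\rm b}_J$, we have $\eta\to0$ as $J\to\infty$, and $\chi\to0$ for fixed records.

2) Suppose that Assumption 2 holds and $\Lambda=\Lambda^{\rm b}_J$, or that Assumption 3 holds and $\Lambda=\Lambda^{\rm s}_J$. Then $\eta\le ce^{-J/c}$ and $\varpi(\xi)\le c\sqrt\xi$.

### C. An Order-Free Algorithm

The records can be taken from a single trajectory of the disturbed plant
$$\dot x=Ax+Bu+d,\qquad y=Cx+v, \tag{22}$$
where $x(0)$, $d$ and $v$ are unknown.

> **Algorithm 1: Order-free output-based LQR**
>
> 1. Choose $T\ge1$ and $g\ge1$.
> 2. For $i=1,\dots,m$, apply $u=g^i\mathbf e_i$ on $[(i-1)T,iT)$. Set $y^i(t)=g^{-i}y((i-1)T+t)$.
> 3. Choose $\Lambda$, compute the signals $\zeta^i$, and solve (20) for $\Theta$.
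> 4. Solve (8) for $P_\zeta\ge0$.
> 5. Return the controller (4), (6) with $K_\zeta=-B_\zeta^\top P_\zeta$.

Our main result is the following.

**Theorem 4.** Let Assumption 1 hold, and let $\|x(0)\|$, $\|d(t)\|$ and $\|v(t)\|$ be at most $a$ during the experiment. There are constants $c_1,c_2$, depending only on $a,\sigma,m,p$, with the following property. For every $\epsilon\in(0,1/2]$, in each case below, Algorithm 1 returns an $\epsilon$-optimal controller for (1). Moreover, the conclusions of Theorem 2 hold with $\rho\le\epsilon$, and
$$\|P_\zeta-M^\top P^*M\|+\|K_\zeta-K^*M\|\le\epsilon.$$

1) *General plants.* The horizon $T$ exceeds a threshold that depends on the plant, $a$, $\sigma$ and $\epsilon$. We take $g=e^{T^2}$ and $\Lambda=\Lambda^{\rm b}_J$, where $J\ge T$ is any integer with $\chi\le\mu$. Such an integer always exists.

2) *Bounded generators.* Assumption 2 holds, $\Lambda=\Lambda^{\rm b}_J$, and
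$$T=c_1\ln(1/\epsilon),\qquad g=e^{c_2T},\qquad J=\lceil c_2T\rceil. \tag{23}$$
In this case $n_\zeta\le c\ln(1/\epsilon)$.

3) *Sectorial generators.* Assumption 3 holds, $\Lambda=\Lambda^{\rm s}_J$, and (23) is used. In this case $n_\zeta\le c\ln^2(1/\epsilon)$.

*Proof.* By Theorem 2 and Lemma 3, it suffices to make $\rho\le\epsilon/c$ for a large enough $c$.

The signal $g^i(y^i-\bar y^i)$ is the response to $x(0)$, $d$, $v$ and the earlier steps, whose heights are at most $g^{i-1}$. Since $\|e^{At}\|\le ae^{a^3t}$ and $T\ge1$, condition (19) holds with
$$\delta=e^{cT}/g.$$

In Case 1), this gives $\delta\le\mu^2$ for large $T$. A suitable $J$ exists by Lemma 4. The last term of (21) is then at most $\eta$. Since $J\ge T$, Lemma 4 and (21) show that $\rho\to0$ as $T\to\infty$.

In Cases 2) and 3), we have $\delta\le\mu^2$ once $c_2$ is large. The records then have norm at most $e^{cT}$, so (9) gives $\chi/\mu\le e^{cT}$, where $c$ does not depend on $c_2$. By Lemma 4, enlarging $c_2$ ensures that
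$$\eta(1+\chi/\mu)\le ce^{-T}.$$
Now (21) and $\varpi(\xi)\le c\sqrt\xi$ give $\rho\le ce^{-T/c}$. Choosing $c_1$ large completes the proof. ∎

In Cases 2) and 3), the experiment has length $O(\ln(1/\epsilon))$ and the steps have height polynomial in $1/\epsilon$. When the noise is small, the signals can instead be kept bounded.

**Corollary 1.** In Cases 2) and 3), there is a constant $c$ with the following property. If $\|x(0)\|\le a$ and $\|d(t)\|,\|v(t)\|\le\epsilon^c$, the conclusions of Theorem 4 can be obtained from one trajectory of length at most $c\ln(1/\epsilon)$ on which $\|x(t)\|+\|u(t)\|\le c$.

*Proof.* Run Algorithm 1 once with tolerance $1/2$. The duration and signals of this run, and the norms of the resulting controller matrices, are at most $c$. The controller satisfies Part 2) of Theorem 2.

Take $T,J$ from (23), and let $\delta_0\le1$ bound the noise. Choose $c_3\le c$ so that the state responses from rest to unit steps are bounded by $e^{c_3T}$ on $[0,T]$.

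For each $i$, run the first controller from $\zeta=0$ for a time $T_1$. Then apply $u=e^{-c_3T}\mathbf e_i$ for a time $T$, and let $y^i$ be the output multiplied by $e^{c_3T}$. Each step starts with $\|x\|\le c(e^{-T_1/c}+\delta_0)$. Hence (19) holds with
$$\delta=e^{cT}(e^{-T_1/c}+\delta_0).$$
Take $T_1=c_4T$ and $\delta_0\le e^{-c_4T}$, with $c_4$ large. Then $\delta\le\mu^2$, and the state stays bounded by $c$. The rest of the proof of Theorem 4 is unchanged. ∎

**Remark 2.** Step 4 uses no further data. It can be carried out by PI [6, Thm. 3], starting from a stabilizing gain computed for the known pair $(A_\zeta,B_\zeta)$. For ideal data satisfying the rank condition of [6], the matrix $\int\zeta\zeta^\top dt$ is nonsingular. The unregularized regression then returns $CM$, and PI reproduces the iterates of [6].

**Remark 3.** Among systems of the form (1), the class of plants in Case 1) cannot be enlarged. Exponential stabilizability and detectability are necessary for exponential stabilization by finite-dimensional output feedback [26].

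Table I compares the methods for fixed $a,\sigma,m,p$.

**Table I. Comparison of output-based methods**

| Method | Dimension of the ancillary system | Unknowns per iteration | Data | Guarantee |
|---|---|---|---|---|
| [6] | $n(m+p)$ | of order $n^2$ | exact, rank condition | $0$-optimal |
| [10], [11] | $n(m+1)$ | of order $n^2$ | exact, rank condition | $0$-optimal |
| Theorem 4, Case 2) | $O(\ln(1/\epsilon))$ | $O(\ln^2(1/\epsilon))$ | $m$ noisy steps | $\epsilon$-optimal |
| Theorem 4, Case 3) | $O(\ln^2(1/\epsilon))$ | $O(\ln^4(1/\epsilon))$ | $m$ noisy steps | $\epsilon$-optimal |

### D. Optimality of the Observer Dimension

The next result applies to every controller (4). Its matrices need not have the form (6), and they may be designed with full knowledge of the plant. The proof is in Appendix B.

**Theorem 5.** Let $m=p=1$ and $a\ge2\sigma+6$. There is a constant $c$ such that, for every sufficiently small $\epsilon>0$, the following statements hold.

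1) Some finite-dimensional plant satisfying Assumptions 1 and 2 has no $\epsilon$-optimal controller with $n_\zeta<\ln(1/\epsilon)/c$.

2) Some finite-dimensional plant satisfying Assumptions 1 and 3 has no $\epsilon$-optimal controller with $n_\zeta<\ln^2(1/\epsilon)/c$.

In these classes, not knowing the model therefore costs at most a constant factor in the worst-case observer dimension.

## IV. Application

We verify the assumptions analytically for two families of unstable plants.

### A. Example 1

For $1\le n\le\infty$, let
$$A=\operatorname{diag}(2-k^2)_{k=1}^n,\qquad B=C^\top=(1/k)_{k=1}^n.$$
For $n=\infty$, this is a reaction-diffusion equation on $(0,\pi)$ with Dirichlet boundary conditions, written in modal coordinates. Finite values of $n$ give its modal truncations, which are minimal.

With $K_0=-3\mathbf e_1^\top$, the operator $A+BK_0$ is block triangular, and
$$\|e^{(A+BK_0)t}\|\le(1+3t)e^{-2t}\le3e^{-t}.$$
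The same bound holds for $A-L_0C=(A+BK_0)^\top$, where $L_0=3\mathbf e_1$. Moreover, $|s+k^2-2|\ge|s|/2$ when $|s|\ge6$ and $\operatorname{Re}s\ge-|s|/6$. Thus Assumptions 1 and 3 hold with $a=6$ and $\sigma=1/2$ for every $n$.

Each iteration of [6], [10] or [11] has at least $n(2n+1)$ unknowns, which exceeds two million for $n=1000$. By Theorem 4, one experiment design and one observer with $O(\ln^2(1/\epsilon))$ states serve all $n\le\infty$.

### B. Example 2

Consider $\dot y(t)=y(t-\tau_0)+u(t)$ with an unknown delay $\tau_0\in(0,1]$. This system has the form (1) on $\mathbb R\times L^2(-\tau_0,0)$.

Take $K_0=-4C$ and $L_0=4B$. Both resulting generators have the characteristic equation $s+4=e^{-s\tau_0}$. It has no root with $\operatorname{Re}s\ge-1$, because there $|s+4|\ge3>e\ge|e^{-s\tau_0}|$. The growth rate of a retarded equation is determined by its rightmost root [24], so Assumption 1 holds with $\sigma=1/2$ for some $a$.

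Case 1) of Theorem 4 therefore applies, although the plant has no finite-dimensional realization.

## V. Conclusions

We have extended the ancillary-system method to observers of arbitrary order and to all exponentially stabilizable and detectable Hilbert-space plants with bounded input and output operators. With positive definite weights and a known attainable decay rate, one regularized regression on sufficiently large noisy steps yields a near-optimal controller. For bounded and sectorial generators with known constants, the observer dimension has the optimal orders $\ln(1/\epsilon)$ and $\ln^2(1/\epsilon)$.

The constants have not been optimized, and they can be large for plants that are hard to stabilize or detect. For a plant of small known order with exact data, the exact methods remain preferable. Unbounded input and output operators, and the best dependence on the noise level, are left open.

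## Appendix A. Approximation Rates of the Observer

*Proof of Lemma 4.* Let $\mathcal V$ be the span of the entries of $\phi$. Let $f_1,\dots,f_{m+p}\in L^2(\mathbb R_+,X)$ be the columns of $e^{\bar A\tau}[B\;L]$. By the Cauchy–Schwarz inequality,
$$\eta^2\le\sum_i\operatorname{dist}(f_i,X\otimes\mathcal V)^2. \tag{24}$$

For $\Lambda^{\rm b}_J$, the space $\mathcal V$ is spanned by the first $J$ Laguerre functions. These are complete, so $\eta\to0$. Dominated convergence gives $\chi\to0$. Continuity of translation in $L^2$ gives $\varpi(\xi)\to0$. This proves Part 1).

For Part 2), complexify $X$. By (10), the resolvent of $\bar A$ is bounded by $2\kappa^2$ on $\operatorname{Re}s\ge-1/(2\kappa)$. Choose a contour $\mathcal C$ as follows.

- Under Assumption 2, let $\mathcal C$ be the boundary of
$$\{s:\ |s|\le\|\bar A\|+1,\ \operatorname{Re}s\le-1/(2\kappa)\}.$$
- Under Assumption 3, put $r_0=\max\{a,2a\|\sigma I-LC\|\}$. A Neumann series gives $\|(sI-\bar A)^{-1}\|\le2a/|s|$ for $|s|\ge r_0$ and $\operatorname{Re}s\ge-|s|/a$. Let
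$$\mathcal C=\{-\gamma(1+|\omega|)+\mathrm j\omega:\ \omega\in\mathbb R\},\qquad\gamma=\min\Big\{\frac1{2a},\frac1{2\kappa(1+r_0)}\Big\}.$$
One of the two resolvent bounds applies at every point on or to the right of $\mathcal C$.

In both cases, $|\operatorname{Re}s|\ge(1+|s|)/c$ and $\|(sI-\bar A)^{-1}\|\le c/|s|$ on $\mathcal C$. The Dunford integral gives
$$e^{\bar A\tau}=\frac1{2\pi\mathrm j}\int_{\mathcal C}e^{s\tau}(sI-\bar A)^{-1}ds,\qquad\tau>0. \tag{25}$$

Write $\Lambda(s)=\prod_k(s+\sigma+\lambda_k)$. For $\operatorname{Re}s<0$, the classical Müntz distance formula states that
$$\operatorname{dist}(e^{s\tau},\mathcal V)=\frac{\Phi(s)}{\sqrt{2|\operatorname{Re}s|}},\qquad\Phi(s)=\prod_k\Big|\frac{s+\lambda_k}{s-\lambda_k}\Big|\le1.$$
Together with (24), (25) and Minkowski's inequality, this gives
$$\eta\le c\int_{\mathcal C}\Phi(s)|s|^{-3/2}|ds|.$$

If $s\in\mathcal C$ and $|s|/\lambda$ lies between $1/c$ and $c$, then, with a new constant,
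$$\Big|\frac{s+\lambda}{s-\lambda}\Big|^2=1-\frac{4\lambda|\operatorname{Re}s|}{|s-\lambda|^2}\le1-\frac1c.$$
Under Assumption 2, this applies with $\lambda=1$ on all of $\mathcal C$. Under Assumption 3, it applies with some $\lambda\in\{1,2,4,\dots,2^{J-1}\}$ whenever $|s|\le2^J$. Each such $\lambda$ is repeated $J$ times, so $\Phi\le e^{-J/c}$ at these points. The rest of the unbounded contour contributes at most $c2^{-J/2}$. Hence $\eta\le ce^{-J/c}$.

Finally, $|e^{sr}-1|\le\min\{2,\xi|s|\}$ for $s\in\mathcal C$ and $0\le r\le\xi$. Thus (25) yields
$$\varpi(\xi)\le c\int_{\mathcal C}\min\{2,\xi|s|\}\,|s|^{-3/2}|ds|\le c\sqrt\xi.\qquad∎$$

## Appendix B. Lower Bound on the Observer Dimension

*Proof of Theorem 5.* We construct a plant whose transfer function vanishes at many frequencies. At these frequencies the observer receives nothing from the output, while the optimal feedback forces the phase of its input channel to alternate.

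*Step 1: the plants.* Let $\nu=2\sigma+2$, let $J$ be a large integer, and put
$$\beta(s)=\prod_{k=1}^{\ell}\frac{s-\nu_k}{s+\nu_k}.$$
We choose $\ell$, numbers $\nu_k\ge\nu$, and $\vartheta\in(0,1)$ so that $H=\vartheta(1-\beta)$ has a realization $(A_0,B_0,C_0)$ with
$$\|A_0+\operatorname{diag}(\nu_k)\|\le1,\qquad\|B_0\|\le1,\qquad\|C_0\|\le1.$$

For Part 1), take $\ell=J$, $\nu_k=\nu$ and $\vartheta=(1+2\nu)^{-J}$. Expand $\beta=(1-2\nu/(s+\nu))^J$ in powers of $(s+\nu)^{-1}$. The coefficients of $H$ then have absolute sum at most one, so a Jordan chain is a suitable realization.

For Part 2), take $\ell=J^2$, $\nu_k=\nu e^{k/J}$ and $\vartheta=(2\nu J^2e^{6J})^{-1}$. Since $\int_0^\infty\ln\coth t\,dt=\pi^2/8$, the residue of $\beta$ at $-\nu_k$ has modulus
$$2\nu_k\prod_{i\ne k}\coth\frac{|i-k|}{2J}\le2\nu e^Je^{\pi^2J/2}\le2\nu e^{6J}.$$
The residues of $H$ have absolute sum at most one, so a diagonal realization is suitable.

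In both cases put $\gamma=\vartheta^3$ and $f(z)=(1-z)(1+z^2)$. The plant is
$$G=\gamma f(\beta)=2\vartheta^2H-2\vartheta H^2+H^3.$$
A cascade of three copies of $H$ realizes $G$ with order $3\ell$, $\|B\|\le1$ and $\|C\|\le3$. Its matrix $A$ is within norm $2$ of a diagonal matrix with entries $-\nu_k$. Thus $\|e^{At}\|\le e^{-2\sigma t}$, and Assumption 1 holds with zero gains.

In Part 1), $\|A\|\le\nu+2\le a$. In Part 2), $|s+\nu_k|-2\ge|s|/2$ whenever $|s|\ge6$ and $\operatorname{Re}s\ge-|s|/6$, which gives Assumption 3.

*Step 2: the optimal return difference.* Let $\Delta(s)=1-K^*(sI-A)^{-1}B$. It has no poles or zeros in the closed right half-plane, and $\Delta(\infty)=1$. Kalman's identity [21] states that
$$|\Delta(\mathrm j\omega)|^2=1+|G(\mathrm j\omega)|^2.$$
These properties determine the rational function $\Delta$ uniquely.

By the Fejér–Riesz theorem, there is a real polynomial $D$ without zeros in the closed unit disc such that $D(0)>0$ and $|D|^2=1+\gamma^2|f|^2$ on the unit circle. Since $f(1)=0$, we have $D(1)=1$. Therefore $\Delta=D(\beta)$.

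On the unit circle,
$$\ln|D(z)|=\tfrac12\ln\big(1+\gamma^2|f(z)|^2\big)=\gamma^2\operatorname{Re}(2-3z+2z^2-z^3)+O(\gamma^4).$$
The remainder estimate holds in the norm of absolutely convergent Fourier series. We may therefore take analytic parts, which gives
$$\ln D(z)=\gamma^2(2-3z+2z^2-z^3)+O(\gamma^4)$$
uniformly on the closed disc. In particular,
$$\operatorname{Im}D(\pm\mathrm j)=\mp2\gamma^2+O(\gamma^4).$$

As $\omega$ runs through $\mathbb R$, the point $\beta(\mathrm j\omega)$ turns monotonically $\ell$ times around the unit circle. It takes the values $\mathrm j$ and $-\mathrm j$ alternately at frequencies $\omega_1<\dots<\omega_{2\ell}$. At these frequencies $G=0$ and $|\Delta|=1$. For large $J$, the values of $\operatorname{Im}\Delta$ there alternate in sign and have modulus at least $\gamma^2$.

*Step 3: a small controller cannot follow these signs.* Suppose that
$$\epsilon\le\frac{\gamma^2}{32\ell} \tag{26}$$
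and that some controller (4) with $n_\zeta<\ell$ is $\epsilon$-optimal. Apply $u=K_\zeta\zeta+r$ from rest. The transfer function from $r$ to $u-K^*x$ has the form $1+E$, where $E$ is stable, strictly proper and of degree less than $4\ell$.

Let $r$ vanish after $t_0$. By (3) and (5),
$$\|u-K^*x\|_{L^2[t_0,\infty)}\le\epsilon\|w\|_{L^2[0,t_0]}\le\epsilon\|u-K^*x\|_{L^2[0,t_0]}\le\epsilon(1+\|E\|_\infty)\|r\|.$$
Since $t_0$ and $r$ are arbitrary, the Hankel norm of $E$ is at most $\epsilon(1+\|E\|_\infty)$.

The $H^\infty$ norm of a stable strictly proper rational function is at most twice the sum of its Hankel singular values [27]. Hence $\|E\|_\infty\le8\ell\epsilon(1+\|E\|_\infty)$, and (26) gives $\|E\|_\infty\le\gamma^2/3$.

Write $[k_u\;\;k_y]=K_\zeta(sI-F)^{-1}[B_\zeta\;\;L_\zeta]$. Then
$$(1+E)(1-k_u-k_yG)=\Delta.$$
At each point $\mathrm j\omega_i$, this implies
$$|1-k_u-\Delta|=\frac{|E|}{|1+E|}\le\frac{\gamma^2}{2}.$$
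Thus $\operatorname{Im}k_u(\mathrm j\omega)$ changes sign at least $2\ell-1$ times. However, it is a real polynomial of degree at most $2n_\zeta-1$ divided by $|\det(\mathrm j\omega I-F)|^2>0$. This contradicts $n_\zeta<\ell$.

In both constructions $\gamma^2/(32\ell)\ge e^{-cJ}$. Therefore (26) holds for $J=\lfloor\ln(1/\epsilon)/c\rfloor$, which is large when $\epsilon$ is small. Since $\ell=J$ in Part 1) and $\ell=J^2$ in Part 2), the theorem follows. ∎
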